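# High dimensional analysis reveals how SGD self-stabilizes beyond the stochastic edge of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-batch SGD has a *stochastic edge of stability* (S-EOS): the linearized dynamics diverges once the noise kernel norm $\mathcal K$, roughly a normalized trace of the Neural Tangent Kernel, exceeds $1$. Experiments show that neural networks can cross this edge, return in one slow excursion, and go on to train well. We prove that this happens in nonlinear two-layer networks with proportional input dimension, dataset size and width, when the width is a large multiple of the dataset size. The outcome is decided by the share $\mathcal K^{\rm out}$ of the readout layer alone. If $\mathcal K^{\rm out}<1$, SGD reaches zero loss from *arbitrarily far* above the S-EOS, after a single loss spike. If $\mathcal K^{\rm out}>1$, the feedback changes sign and $\mathcal K$ runs away. We also locate the final value of $\mathcal K$. After an affine rescaling, a network that starts at $k>1$ ends between $\max(2-k,0)$ and the root $k^*<1$ of $k^*e^{-k^*}=ke^{-k}$. Both bounds are sharp, and neither depends on the spectrum of the data.

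## 1 Introduction

Neural networks are often trained at learning rates for which their linearizations are unstable. Why does training survive, and which minimum does it find?

For full batch training there is a partial answer. When the largest curvature eigenvalue $\lambda_{\max}$ exceeds $2/\eta$, oscillations along its eigenvector push it back down. This feedback underlies the edge of stability [2, 3] and the catapult effect [4, 5, 6].

Small batches have a different instability, carried by second moments [7, 8, 9]. Agarwala and Pennington [1] measured it with the *noise kernel norm* $\mathcal K$, which depends on the whole spectrum of the Neural Tangent Kernel (NTK). It can reach its critical value $1$ while $\eta\lambda_{\max}\ll2$. Their stability theory concerns linear models. In experiments on nonlinear networks they found that $\mathcal K$ can exceed $1$ and then settle below it, in a single return lasting many steps. They attributed this to a negative feedback, without deriving it. See [10, 11] for related observations.

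Later theory covers other regimes. Liao et al. [12] add small gradient noise to the feedback on one isolated eigenvalue at $2/\eta$. Schmid and Murray [13] derive moment equations under a Gaussian closure. Emmanouilidis et al. [14] prove convergence at large step sizes for cross-entropy loss. The closest rigorous work is by Gess and Heydecker [15], who analyze SGD spikes and the resulting drop in curvature for shallow networks with one-dimensional inputs and zero labels. There the kernel reduces to one or two scalars. Separately, high dimensional limits of SGD are known for least squares [7], multi-index models [16] and diagonal linear networks [17]. To our knowledge, no earlier result follows a nonlinear network through the collective instability of [1].

We do so for two-layer networks with Gaussian initialization, with both layers trained and no assumptions on the trajectory. We show the following:

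- $\mathcal K$ changes in proportion to the accumulated loss. The sign of this feedback is set by the readout layer.
- When the feedback is negative, SGD converges to zero loss. The learning rate can exceed the linear stability threshold by any fixed factor, given a suitable initialization scale.
- $\mathcal K$ ends strictly below $1$, in an explicit interval whose endpoints are sharp.
- All of this takes place with $\eta\lambda_{\max}\to0$.

We end by comparing these results with the experiments of [1] and discussing what remains open.

## 2 Beyond the stochastic edge of stability

We first define the model. Sections 2.2 and 2.3 derive the mechanism informally, and Section 2.4 states the theorem. The proofs are in the appendices.

### 2.1 Two-layer model and noise kernel norm

**Data.** The pairs $(x_i,y_i)$, $i\le D$, are i.i.d., with $x_i\in\mathbb R^d$, $|x_i|=1$, $\mathbb Ex_i=0$ and $|y_i|\le1$. For a constant $c_0>0$ we assume $c_0\le d/D\le1/c_0$ and
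$$\mathbb P(|F(x_i)-\mathbb EF(x_i)|>r)\le2e^{-c_0dr^2}\quad\text{for all 1-Lipschitz }F\text{ and }r>0.\tag{1}$$
The uniform distribution on the sphere is an example, but isotropy is not required. The label $y_i$ may depend on $x_i$ in any way.

**Network.** The activation $\sigma$ is $C^2$ and not affine, with $\sigma'$ and $\sigma''$ bounded. It is centered: $\mathbb E\sigma(\xi)=0$ for $\xi\sim N(0,1)$. Examples are erf and tanh. Set $q_0=\mathbb E\sigma(\xi)^2$ and $q_1=\mathbb E\sigma'(\xi)^2$. The network and loss are
$$f(x)=\frac1{\sqrt m}\sum_{j=1}^mu_j\sigma(w_j\cdot x),\qquad \mathcal L=\frac1{2D}\sum_i(f(x_i)-y_i)^2,$$
with width $m=\lceil\rho D\rceil$. The initial weights $w_j\sim N(0,I_d)$ and $u_j\sim N(0,s^2)$ are independent of each other and of the data.

**Training.** We run SGD on the batch-averaged loss with learning rate $\eta$. The batches are independent uniform subsets of size $B$, encoded by diagonal $0/1$ matrices $P_t$. We let $D\to\infty$ with
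$$\gamma\equiv\eta/B\ \text{ fixed},\qquad\beta\equiv B/D\to0.$$

Let $\hat\Theta_{ik}=D^{-1}\nabla f(x_i)\cdot\nabla f(x_k)$ be the NTK, with eigenvalue matrix $\Lambda$ and eigenvectors $v_\alpha$. Put $U_{i\alpha}=(v_\alpha)_i^2$ and $\tilde\beta=(B-1)/(D-1)$. After cancelling a factor $\eta\Lambda$, the noise kernel norm of [1] is
$$\mathcal K=\lambda_{\max}\big[(1-\tilde\beta)\beta^{-1}\eta\,(2I-\tilde\beta\beta^{-1}\eta\Lambda)^{-1}U^\top U\Lambda\big].\tag{2}$$
All our statements hold both for (2) and for the trace estimator $\frac{\eta}{2B}\operatorname{tr}\hat\Theta$. At initialization $\mathcal K$ converges to
$$\mathcal K^\circ=\mathcal K^{\rm in}+\mathcal K^{\rm out},\qquad\mathcal K^{\rm in}=\tfrac12\gamma s^2q_1,\qquad\mathcal K^{\rm out}=\tfrac12\gamma q_0.$$
The two terms come from the gradients in $w$ and in $u$ respectively.

### 2.2 Reduction to a bilinear model

Let $X$ and $W$ have rows $x_i$ and $w_j$, and let $G=XX^\top$. Rescale by setting
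$$a=\frac u{\sqrt m},\quad V=\frac W{\sqrt m},\quad\bar y=\frac y{\sqrt m},\quad H=H(V)=\frac{\sigma(WX^\top)}{\sqrt m},\quad z=H^\top a-\bar y.$$
Then $\mathcal L=m|z|^2/(2D)$. With $\zeta_t=P_tz_t$, and $\circ$ denoting the entrywise product, SGD reads
$$a_{t+1}=a_t-\gamma H_t\zeta_t,\qquad V_{t+1}=V_t-\gamma\big((a_t\zeta_t^\top)\circ\sigma'(W_tX^\top)\big)X.\tag{3}$$
Equivalently, $\theta_{t+1}=\theta_t-\gamma J_t^\top\zeta_t$, where $\theta=(a,V)$ and $J=\partial z/\partial\theta$.

During a spike $|z|$ reaches order one, and the NTK changes by an amount comparable to itself. However, the motion of each $w_j$ is spread over many directions, so a typical preactivation hardly moves. This suggests freezing $\sigma'$ and averaging over neurons. Define
$$S_w=\operatorname{diag}\sigma'(Xw),\qquad\Gamma=\mathbb E_{w\sim N(0,I)}[S_wGS_w].$$
We obtain the bilinear dynamics
$$a_{t+1}=a_t-\gamma H_t\zeta_t,\qquad H_{t+1}=H_t-\gamma a_t(\Gamma\zeta_t)^\top.\tag{4}$$
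Appendix B proves that (4) tracks (3) throughout the spike.

### 2.3 A broken conservation law

Under gradient flow, (4) would conserve the balance matrix $N=H\Gamma^{-1}H^\top-aa^\top$ [18]. Finite steps break such laws [19]. Here the change per step is exactly
$$\Delta N=\gamma^2\big[(\zeta^\top\Gamma\zeta)\,aa^\top-H\zeta\zeta^\top H^\top\big].\tag{5}$$
The two terms have comparable traces. The second is spread over order $D$ directions, so its sum over time is negligible in operator norm. The first accumulates along $a$. In terms of the clock $\tau_t=\gamma^2q_1\beta\sum_{r<t}|z_r|^2$, we get
$$\frac{dN}{d\tau}=aa^\top,\qquad\mathcal K=\mathcal K^{\rm out}+\tfrac12\gamma q_1|a|^2,\qquad\frac{d\mathcal K}{d\tau}=-(1-\mathcal K^{\rm out}).$$
The last equation comes from expanding $|a_{t+1}|^2$. Weight norms were used in a similar way for full batch catapults in [6].

It remains to find when the clock stops. The matrix $N$ has one negative eigenvalue $-\lambda$, with unit eigenvector $n$, and the gap $|a|^2-\lambda$ is comparable to $|z|^2$. Moreover,
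$$\frac{d\lambda}{d\tau}=-(n\cdot a)^2,\qquad\lambda\le(n\cdot a)^2\le|a|^2.$$
These inequalities do not involve the data. Integrating each of them until the gap closes gives the two bounds below.

### 2.4 Phase diagram

When $\mathcal K^{\rm out}<1<\mathcal K^\circ$, define
$$k_t=\frac{\mathcal K_t-\mathcal K^{\rm out}}{1-\mathcal K^{\rm out}},\qquad k^\circ=\frac{\mathcal K^{\rm in}}{1-\mathcal K^{\rm out}}>1.$$
The S-EOS is at $k=1$. Let $k^*\in(0,1)$ solve $k^*e^{-k^*}=k^\circ e^{-k^\circ}$. In Appendix C we prove:

**Theorem 2.1.** *Fix $\sigma,c_0,s,\gamma$ and $\varepsilon>0$. There is $\rho_0$ such that for each $\rho\ge\rho_0$ and all sufficiently large $D$, the following holds with probability at least $1-\varepsilon$. The constants $c,C>0$ depend only on $\sigma,c_0,s,\gamma$.*

**(a) Lazy phase.** *If $\mathcal K^\circ<1$, the parameters converge to a point of zero loss, and $|\mathcal K_t-\mathcal K^\circ|\le\varepsilon$ for all $t$.*

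**(b) Self-stabilizing phase.** *If $\mathcal K^{\rm out}<1<\mathcal K^\circ$, the parameters converge to a point of zero loss, at which*
$$\max(2-k^\circ,0)-\varepsilon\ \le\ k_\infty\ \le\ k^*+\varepsilon.\tag{6}$$
*For all $t\ge0$ we have $\eta\lambda_{\max}(\hat\Theta_t)\le CB/D$, and*
$$\Big|\mathcal K_t-\mathcal K^\circ+(1-\mathcal K^{\rm out})\frac{2q_1\eta^2}{Bm}\sum_{r<t}\mathcal L_r\Big|\le\varepsilon,\tag{7}$$
$$c\big(k_t-k^\circ e^{k_t-k^\circ}\big)-\varepsilon\ \le\ \frac{\mathcal L_t}\rho\ \le\ C\big((k^\circ-1)^2-(k_t-1)^2\big)+\varepsilon.\tag{8}$$

**(c) Runaway phase.** *If $\mathcal K^{\rm out}>1$, there is a time at which $\mathcal K_t>1/\varepsilon$ and $\mathcal L_t>\rho/\varepsilon$. Up to that time, $\eta\lambda_{\max}(\hat\Theta_t)\le\varepsilon$.*

Equation (7) says that $\mathcal K_t$ stays within $\varepsilon$ of a decreasing sequence. The lower bound in (8), apart from $\varepsilon$, is positive for $k^*<k_t<k^\circ$. So the loss rises from order $1$ to order $\rho$ and stays there while $\mathcal K$ crosses the edge: there is a single spike. Together, (7) and (8) show that the crossing takes order $D/B$ steps.

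## 3 The final noise kernel norm

### 3.1 Both bounds are attained

For fixed $k^\circ$, the scale $s$ determines how the kernel is shared between the layers. As $s\to\infty$ we have $\mathcal K^{\rm out}\to0$, and as $s\to0$ we have $\mathcal K^{\rm out}\to1$. Each limit selects one end of (6), as we prove in Appendix D.

**Theorem 3.1.** *Fix $\sigma,c_0$, $k^\circ>1$ and $\varepsilon>0$, and set $\gamma=2k^\circ/(s^2q_1+k^\circ q_0)$. If $s$ is sufficiently large, Theorem 2.1(b) holds with the additional conclusion*
$$|k_\infty-\max(2-k^\circ,0)|\le\varepsilon.$$
*If $s$ is sufficiently small, it holds with the additional conclusion $|k_\infty-k^*|\le\varepsilon$.*

When the hidden layer dominates the kernel, SGD therefore *reflects* $\mathcal K$ about the edge: $\mathcal K_\infty\approx2-\mathcal K^\circ$ on the whole range $1<\mathcal K^\circ<2$. For $\mathcal K^\circ>2$ the spike removes almost all of the NTK trace. Close to the edge the reflection holds for every $s$, since $k^*=2-k^\circ+O((k^\circ-1)^2)$.

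### 3.2 Comparison with reported experiments

In terms of the learning rate, the self-stabilizing phase is
$$\frac{2B}{q_0+s^2q_1}<\eta<\frac{2B}{q_0}.$$
For erf, $q_0=\frac2\pi\arcsin\frac23$ and $q_1=4/(\pi\sqrt5)$. At $s=1$ the window spans a factor of about $2.2$. Up to $\varepsilon$, (6) gives
$$\max(2-\mathcal K^\circ,\mathcal K^{\rm out})\le\mathcal K_\infty<1,$$
and the left side is at least about $0.62$ across the window.

For erf networks on whitened MNIST, [1] reports final values between $0.7$ and $0.9$ over a wide range of learning rates. Those networks are deeper and narrower than ours, so the agreement is only qualitative. We have not run new experiments.

## 4 Discussion

In this model $\mathcal K=1$ marks the end of lazy training, while self-stabilization ends at a second threshold, $\mathcal K^{\rm out}=1$. The reason is an asymmetry between the layers. Noise acts coherently on the readout vector, whose norm sets the hidden layer's share of the kernel. It acts incoherently on the hidden features, whose norms set the readout's share. SGD can reduce the first share but not the second.

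The result has limits. We take $D\to\infty$ at a large fixed $\rho$, with unit-norm inputs and a smooth centered activation. The labels are small compared with the spike, so the model does not show the initial rise of $\mathcal K$ seen in [1]. Part (c) gives escape past any fixed threshold and does not describe later times. The boundary cases $\mathcal K^\circ=1$ and $\mathcal K^{\rm out}=1$ are not covered.

The main open question is whether the readout also sets the second threshold in deep networks. This can be tested cheaply, since $\mathcal K^{\rm out}$ requires only a forward pass.

## A Averaging and initialization

Put $\delta=\rho^{-1/2}$, so that $|\bar y|\le\delta$, and put $T=1/\delta$. We fix $\delta$ small and then let $D\to\infty$.

The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $|\cdot|_F$ the Frobenius norm. Parameters $\theta$ carry the Euclidean norm of all their entries. Constants $c,C$ depend only on $\sigma,c_0,s,\gamma$. Constants $C'$ may also depend on $\rho$ and on the cutoff $R$ of Appendix B. A term $o(1)$ tends to zero in probability, uniformly over indices and over $t\le T/\beta$.

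### A.1 Averaging lemmas

For fixed $z,v$ and $\zeta=P_tz$, direct computation gives (compare [1, Lemma A.1])
$$\begin{gathered}\mathbb E\zeta\zeta^\top=\beta\tilde\beta zz^\top+\beta(1-\tilde\beta)\operatorname{diag}(z_i^2),\\ \operatorname{Var}(v\cdot\zeta)\le\beta|v|^2|z|_\infty^2,\qquad\mathbb E|\zeta|^4\le\beta|z|_\infty^2|z|^2+\beta^2|z|^4.\end{gathered}\tag{9}$$
For a family $g=(g_i)_{i\le D}$ in a Euclidean space, write $\|g\|=|\sum_ig_i|+(\sum_i|g_i|^2)^{1/2}$.

**Lemma A.1.** *Let $Y_{t+1}=Y_t+\sum_i(P_t)_{ii}g_{t,i}$, where $g_t$ is determined by earlier batches. For $p\ge2$ and $t'\le t\le T/\beta$,*
$$\mathbb E\max_{t'\le r\le t}|Y_r-Y_{t'}|^p\le C_{p,T}\,\beta\sum_{t'\le r<t}\mathbb E\|g_r\|^p.$$
*If $\|g_t\|\le L|Y_t|+h_t$, then $\mathbb E\max_{t\le T/\beta}|Y_t|^p\le C_{p,T,L}(|Y_0|^p+\max_t\mathbb Eh_t^p)$.*

*Proof.* Hölder's inequality bounds the drift. For the martingale part, Doob's inequality reduces the claim to a fixed time. We may take the $g_{t,i}$ to be scalars, by projecting onto an independent standard Gaussian vector and using Minkowski's inequality.

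Convex functions of a sample sum have no larger mean without replacement than with replacement [20, Theorem 4]. Rosenthal's inequality [21, Theorem 2.12] states that martingale differences $\xi_r$ satisfy
$$\mathbb E\Big|\sum\xi_r\Big|^p\le C_p\Big(\mathbb E\Big(\sum\mathbb E[\xi_r^2\mid\text{past}]\Big)^{p/2}+\sum\mathbb E|\xi_r|^p\Big).$$
Applied within one batch, these facts bound the conditional $p$-th moment of the centered increment by $C_p\beta(\sum_ig_{t,i}^2)^{p/2}$. Applying Rosenthal's and Hölder's inequalities across time gives the first claim. The second follows by Gronwall's inequality. ∎

We always apply this lemma conditionally on the data and the initial weights. Next define the per-sample quantity
$$\mathcal K^{(i)}=\frac\gamma2(JJ^\top)_{ii}=\frac\gamma2\Big(|He_i|^2+\sum_ja_j^2\sigma'(w_j\cdot x_i)^2\Big).$$

**Lemma A.2.** *If $|J|$ is bounded, then $\mathcal K$ lies between $\min_i\mathcal K^{(i)}$ and $\max_i\mathcal K^{(i)}$, up to a factor $1+O(\beta)$.*

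*Proof.* We have $\eta\lambda_{\max}(\hat\Theta)=\gamma\beta|J|^2$ and $\tilde\beta\le\beta$. So the matrix in (2) is entrywise within a factor $1+O(\beta)$ of the nonnegative matrix $\frac\eta{2\beta}U^\top U\Lambda$. The latter has the same spectrum as $\frac\eta{2\beta}U\Lambda U^\top$. Since $U$ is doubly stochastic, this matrix has row sums $\frac\eta{2\beta}\hat\Theta_{ii}=\mathcal K^{(i)}$. The Perron eigenvalue is monotone in the entries and lies between the extreme row sums. ∎

The trace estimator is the average of the $\mathcal K^{(i)}$, so it obeys the same bounds.

### A.2 Properties of the initialization

In this subsection $w_j$ denotes the initial weight. Let $S=\sigma'(W_0X^\top)$, $S_j=S_{w_j}$, $\mu=\mathbb E\sigma'(\xi)$, and $\mathcal U=\operatorname{span}(a_0,\operatorname{range}H_0)$. We write $\mathbb E_x$ for the mean over a fresh input.

We use two standard tools [22]. First, an $L$-Lipschitz function of a standard Gaussian vector has sub-Gaussian norm $O(L)$ after centering. Second, consider an $n\times n'$ matrix with independent centered rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-r^2}$, its norm is $O(\sqrt n+\sqrt{n'}+r)$. If the rows are isotropic, its singular values are $\sqrt n\pm O(\sqrt{n'}+r)$.

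**Lemma A.3.** *The following hold on an event $\Omega$ whose probability tends to one.*

(i) *$|G|\le C$ and $|W_0|\le C\sqrt m$. The spectra of $\Gamma$ and $H_0^\top H_0$ lie in $[c,C]$. These constants do not depend on $s$ or $\gamma$.*

(ii) *The entries of $a_0$ and $H_0$, the off-diagonal entries of $G$, and the numbers $\mathbb E_x\sigma(w_j\cdot x)$ and $\mathbb E_x\sigma'(w_j\cdot x)^2-q_1$ are at most $D^{-1/2}\log D$ in absolute value. Also, in Euclidean norm,*
$$\Gamma e_i=\mu^2Ge_i+(q_1-\mu^2)e_i+O(D^{-1/2}\log^2D).\tag{10}$$

(iii) *$|H_0e_i|^2=q_0+o(1)$, $|a_0|=s+o(1)\le2s$, $|H_0^\top a_0|\le C\delta$, and $|z_0|\ge c\delta$.*

(iv) *$\dim\mathcal U=D+1$, and for all $a\in\mathcal U$ and $v\in\mathbb R^m$,*
$$\sum_ja_j^2\min(1,\sqrt m|v_j|)\le C|a|^2(\delta^2+|v|^{1/2}).$$

*Proof.* By (1), the rows of $\sqrt dX$ are centered and sub-Gaussian. This gives the bounds on $G$ and its entries. The bounds on $W_0$ and on the entries of $a_0,H_0$ are Gaussian tail bounds. The two functions of $w_j$ in (ii) have mean zero. They are $C/\sqrt d$-Lipschitz, because $\mathbb E|v\cdot x|\le C|v|/\sqrt d$, so they concentrate as claimed.

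Let $\mu_l$ be the normalized Hermite coefficients of $\sigma$. Then
$$\mathbb E_w\sigma(Xw)\sigma(Xw)^\top=\sum_{l\ge1}\mu_l^2G^{\circ l},\qquad\Gamma=\sum_{l\ge1}l\mu_l^2G^{\circ l}.$$
This gives (10). Every $G^{\circ l}$ is positive semidefinite, and $|G^{\circ l}-I|\to0$ for $l\ge3$. A Lipschitz function that is not affine is not a polynomial, so $\mu_l\ne0$ for some $l\ge3$. Hence both matrices are at least $cI$. Also $|\Gamma|\le C|G|$ by definition, and $v\cdot\sigma(Xw)$ is centered and $C|v|$-Lipschitz in $w$.

Given $X$, the matrix $\sqrt m\,[a_0/s,\,H_0]$ therefore has independent centered sub-Gaussian rows, whose covariance has spectrum in $[c,C]$. For large $\rho$, the singular values of $[a_0/s,\,H_0]$ lie in $[c,C]$. This proves (i) and the dimension claim.

By a union bound, every submatrix of $[a_0/s,\,H_0]$ with $n$ rows has squared norm at most $C(D+n\log(em/n))/m$. For (iv) we may assume $|v|\le1$. At most $|v|m$ indices have $\sqrt m|v_j|>|v|^{1/2}$, and they contribute at most $C|a|^2(\delta^2+|v|\log(e/|v|))$. The other indices contribute at most $|a|^2|v|^{1/2}$.

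The first two claims of (iii) follow from Bernstein's inequality. Given $H_0$ and $y$, we have $H_0^\top a_0\sim N(0,s^2H_0^\top H_0/m)$. So $|H_0^\top a_0|^2=s^2q_0\delta^2+o(1)$ and $\bar y\cdot H_0^\top a_0=o(1)$, which gives the rest. ∎

The next lemma justifies averaging over neurons. It is uniform, so it applies to vectors that depend on the weights.

**Lemma A.4.** *Let $\mathcal B=\{b\in\mathbb R^D:|b|_\infty+|Gb|_\infty\le D^{-0.49}\}$. With probability tending to one, for all $b\in\mathcal B$ and all unit vectors $v$,*
$$\frac1m\sum_j|GS_jb|_\infty^2\le D^{-0.97},\qquad\frac1m\sum_j\big(v^\top(S_jGS_j-\Gamma)b\big)^2\le D^{-0.47}.$$

*Proof.* Condition on $X$ with $|G|\le C$, and fix $b,v$. Note that $|b|\le D^{0.01}$. The function $w\mapsto(GS_wb)_i$ has mean $\mu(Gb)_i$ and Lipschitz constant $C|b|_\infty$. So $|GS_wb|_\infty$ has sub-Gaussian norm at most $CD^{-0.49}\sqrt{\log D}$.

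Split $v=v'+v''$ by the size of its entries, so that $|v'|_\infty\le D^{-1/4}$ and $|v''|_1\le D^{1/4}$. The gradient of $v'^\top S_wGS_wb$ is
$$X^\top\big[\sigma''(Xw)\circ(v'\circ GS_wb+b\circ GS_wv')\big],$$
which has norm at most $CD^{-0.24}$. Also $|v''^\top S_wGS_wb|\le CD^{1/4}|GS_wb|_\infty$. Hence the centered variable $v^\top(S_wGS_w-\Gamma)b$ has sub-Gaussian norm at most $CD^{-0.24}\sqrt{\log D}$.

If $\phi(w)$ has sub-Gaussian norm at most $L$, then $\mathbb P(\sum_j\phi(w_j)^2>L^2r)\le2^me^{-r}$. Take $r$ to be a large multiple of $m\log D$. Take a union bound over a $D^{-1}$-net of the pairs $(b,v)$, which has size $e^{O(D\log D)}$. Both functions are $CD^{0.01}$-Lipschitz in $(b,v)$, so the bounds extend from the net. ∎

## B Derivation of the bilinear dynamics

We define a truncated version of (4), driven by the same batches as the network. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[0,R]$ and to $0$ beyond $R+1$. Start from $\hat a_0=a_0$ and $Q_0=0\in\mathbb R^{m\times D}$, and set
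$$\begin{gathered}\hat H_t=H_0+Q_t\Gamma,\qquad\hat z_t=\hat H_t^\top\hat a_t-\bar y,\qquad\hat\zeta_t=\chi(|\hat a_t|+|Q_t|)P_t\hat z_t,\\ \hat a_{t+1}=\hat a_t-\gamma\hat H_t\hat\zeta_t,\qquad Q_{t+1}=Q_t-\gamma\hat a_t\hat\zeta_t^\top.\end{gathered}$$
This follows (4) up to the first time $t_R$ at which $|\hat a_t|+|Q_t|>R$. By induction, $\hat a_t$ and the columns of $\hat H_t$ lie in $\mathcal U$.

On $\Omega$, the norms $|\hat a_t|,|Q_t|,|\hat H_t|,|\hat z_t|$ are at most $C'$. The increments
$$g_i=-\gamma\chi\,\hat z_i\,(\hat He_i,\ \hat ae_i^\top)$$
satisfy $\|g\|\le C'$. The map $(\hat a,Q)\mapsto g$ is $C'$-Lipschitz from the Euclidean and Frobenius norms to $\|\cdot\|$.

### B.1 Delocalization

Write $Y\prec h$ if $\|Y1_\Omega\|_{L^p}=O(D^\alpha h)$ for all $p\ge2$ and $\alpha>0$, uniformly in indices and in $t\le T/\beta$. This relation is preserved by maxima over polynomially many terms. Let $b_t=-\gamma\sum_{r<t}\hat\zeta_r$.

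**Lemma B.1.** *We have $|Q_t|_F\prec1$ and*
$$|\hat z_t|_\infty,\ |\hat a_t|_\infty,\ |b_t|_\infty,\ |Gb_t|_\infty\prec D^{-1/2}.$$
*Moreover,*
$$|\hat H_te_i|^2=q_0+o(1),\qquad\sum_j\hat a_{t,j}^2S_{ji}^2=q_1|\hat a_t|^2+o(1).\tag{11}$$

*Proof.* The bound on $|Q_t|_F$ follows from Lemma A.1. For the rest we use the standard leave-one-out method.

*Removing sample $i$.* Let $(a',Q')$ be the process with the same batches and with $g_i$ omitted. Let $z'$ be its residual vector. Then $Q'e_i=0$, so $a'$, $Q'$ and the $z'_k$ with $k\ne i$ do not depend on sample $i$. By (10),
$$z'_i=m^{-1/2}a'\cdot\sigma(W_0x_i)+\mu^2(X^\top Q'^\top a')\cdot x_i+O(C'D^{-1/2}\log^2D).$$
As functions of $x_i$, the two main terms are $C'$-Lipschitz, and their means are at most $C'D^{-1/2}\log D$ in absolute value. These bounds hold on an event that contains $\Omega$ and does not involve sample $i$. So (1) gives $z'_i\prec D^{-1/2}$. In the same way,
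$$(Gz')_i-z'_i=x_i\cdot\sum_{k\ne i}z'_kx_k\prec D^{-1/2}.$$
Apply Lemma A.1 to the difference of the two processes, with $h_t=C'|z'_{t,i}|$. This gives
$$|\hat a-a'|+|Q-Q'|_F\prec D^{-1/2}.\tag{12}$$
Hence $|\hat z|_\infty$ and $|G\hat z|_\infty$ are $\prec D^{-1/2}$.

*Removing neuron $j$.* Now hold $\hat a_j$ and row $j$ of $Q$ at zero. The resulting process, with residual $z''$, does not depend on $(u_j,w_j)$. The omitted increments have $\|\cdot\|$-norm at most
$$Cm^{-1/2}|\sigma(Xw_j)\cdot z''|+C|z''|\max_i|(H_0)_{ji}|.$$
This is $\prec D^{-1/2}$ by Gaussian concentration in $w_j$. The initial difference is $a_{0,j}$. Lemma A.1 gives $\hat a_j\prec D^{-1/2}$.

*Remaining claims.* Let $v\in\{e_i,Ge_i,\Gamma e_i\}$. The bounds above and (10) give $|v\cdot\hat z|+|v\circ\hat z|\prec D^{-1/2}$. Lemma A.1 then gives $|b_t\cdot v|+|Q_tv|\prec D^{-1/2}$. This proves the bounds on $b_t$ and the first part of (11).

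For the second part, use (12) to replace $\hat a$ by $a'$, which also has $|a'|_\infty\prec D^{-1/2}$. The function $x\mapsto\sum_j(a'_j)^2\sigma'(w_j\cdot x)^2$ is independent of $x_i$. Its Lipschitz constant is at most $C|W_0||a'||a'|_\infty\prec1$, and its mean is $q_1|a'|^2+o(1)$ by Lemma A.3(ii). Apply (1) and a union bound. ∎

### B.2 Comparison with the network

**Proposition B.2.** *For $t\le\min(t_R,T/\beta)$,*
$$|a_t-\hat a_t|+|H_t-\hat H_t|+|z_t-\hat z_t|=o(1),$$
$$\big|\mathcal K_t^{(i)}-\mathcal K^{\rm out}-\tfrac12\gamma q_1|\hat a_t|^2\big|\le C\delta^2|\hat a_t|^2+o(1).\tag{13}$$

*Proof.* Define $\hat V_t=V_0+(Q_t\circ S)X$ and $\hat\theta_t=(\hat a_t,\hat V_t)$.

*Step 1: the weights $\hat V_t$ produce the features $\hat H_t$.* We show that
$$|H(\hat V_t)-\hat H_t|=o(1),\qquad|(\hat V_t-V_0)x_i|=o(1).\tag{14}$$
Divide time into blocks of $\lceil1/(\beta\log D)\rceil$ steps, and let $[r]$ be the start of the block containing $r$. Put $\bar Q_t=-\gamma\sum_{r<t}\hat a_{[r]}\hat\zeta_r^\top$. On $\Omega$, Lemma A.1 gives
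$$\mathbb E|\hat a_r-\hat a_{[r]}|^2\le C'(\beta+1/\log D).$$
A second application gives $|Q_t-\bar Q_t|_F=o(1)$. Both left sides in (14) are $C$-Lipschitz functions of $Q_t$ in Frobenius norm, so we may replace $Q_t$ by $\bar Q_t$.

By Lemma B.1, with probability tending to one every $\bar Q_t$ is a sum of at most $C'\log D$ terms $a^l(b^l)^\top$, with $|a^l|_\infty\le D^{-0.49}$ and $b^l\in\mathcal B$. Row $j$ of $Y=(\bar Q_t\circ S)G$ is $Y_j=\sum_la^l_jGS_jb^l$. Using $|b^l|\le D^{0.01}$ and Lemma A.4, for large $D$ we get
$$m\max_j|Y_j|^2\le D^{0.1},\qquad\sum_j|Y_j|_\infty^2\le D^{-0.9}.$$
The second bound controls every column of $Y$ and proves the second part of (14).

By Taylor's theorem, row $j$ of $H(V_0+(\bar Q_t\circ S)X)-H_0$ is $S_jY_j$ plus a remainder with entries at most $C\sqrt mY_{ji}^2$. The remainder matrix has squared Frobenius norm at most $CD^{-0.8}$. After we subtract $\bar Q_t\Gamma$, the linear term has rows
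$$\sum_la_j^l(S_jGS_j-\Gamma)b^l.$$
By Lemma A.4, its operator norm is at most $C'(\log D)D^{-0.49}\sqrt m\,D^{-0.235}$, which tends to zero. This proves (14).

*Step 2: $\theta_t$ stays close to $\hat\theta_t$.* Put
$$h_t=|H(\hat V_t)-\hat H_t|+\sqrt m\,|\hat a_t|_\infty|\hat z_t|_\infty(1+|Q_t|_F).$$
Step 1 and Lemma B.1 give $h_t=o(1)$. Stop at $t_R$, or earlier if $h_t$ or $|\theta_t-\hat\theta_t|$ exceeds $1$. Before stopping, write $\Delta=|\theta-\hat\theta|+h$.

The map $V\mapsto H(V)$ is $C$-Lipschitz in Frobenius norm, so $|H-\hat H|+|z-\hat z|\le C'\Delta$. The readout increments differ by $-\gamma(z_iHe_i-\hat z_i\hat He_i)$, a family with $\|\cdot\|$-norm at most $C'\Delta$.

The hidden layer increments differ by $-\gamma Ze_ix_i^\top$, where
$$Z=(az^\top)\circ\sigma'(WX^\top)-(\hat a\hat z^\top)\circ S.$$
This family has norm at most $C|Z|_F$, and
$$|Z|_F\le C|az^\top-\hat a\hat z^\top|_F+C|\hat a|_\infty|\hat z|_\infty\sqrt m\,|V-V_0|_F\le C'\Delta.$$
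Lemma A.1, applied to the stopped difference with forcing $C'\min(h_t,1)$, gives $|\theta_t-\hat\theta_t|=o(1)$. In particular, the early stop has vanishing probability. This proves the first claim.

*Step 3.* We now have $|(V_t-V_0)x_i|=o(1)$. In $\mathcal K_t^{(i)}$, replace $a_t,H_t$ by $\hat a_t,\hat H_t$ at cost $o(1)$. By Lemma A.3(iv), replacing $\sigma'(W_tx_i)$ by its initial value costs at most $C\delta^2|\hat a_t|^2+o(1)$. Then (11) gives (13). ∎

## C Proof of Theorem 2.1

In Sections C.1 and C.2 we study the bilinear process and drop the hats. Throughout, $t\le\min(t_R,T/\beta)$ and $R$ is large. Define
$$\kappa=1-\mathcal K^{\rm out},\qquad\Delta\tau_t=\gamma^2q_1\beta|z_t|^2,\qquad\tau_t=\sum_{r<t}\Delta\tau_r,$$
$$M_t=H_t\Gamma^{-1}H_t^\top,\qquad N_t=M_0-a_0a_0^\top+\sum_{r<t}a_ra_r^\top\Delta\tau_r.$$
Note that $\Delta\tau_t\le C'\beta\to0$.

### C.1 Feedback and onset of the spike

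**Lemma C.1.** *We have*
$$M_t-a_ta_t^\top=N_t+o(1)\quad\text{in operator norm},\tag{15}$$
$$\tfrac12\gamma q_1|a_t|^2=\mathcal K^{\rm in}-\kappa\tau_t+O(\sqrt{\delta\tau_t})+o(1).\tag{16}$$
*Consequently, while $\tau_t\le A$, the norms $|a_t|,|H_t|,|Q_t|$ are at most $C_A+o(1)$, with $C_A$ independent of $\delta$ and $R$.*

*Proof.* Let $v_r$, $A_r$, $F_r$ be determined by the past and bounded by $C'$ in Euclidean, operator and Frobenius norm respectively. Then
$$\begin{gathered}\sum_{r<t}v_r\cdot\zeta_r=\beta\sum_{r<t}v_r\cdot z_r+o(1),\qquad\Big|\sum_{r<t}H_r\zeta_r\zeta_r^\top H_r^\top\Big|=o(1),\\ \sum_{r<t}(\zeta_r^\top A_r\zeta_r)F_r=\beta\sum_{r<t}\sum_i(A_r)_{ii}z_{r,i}^2F_r+o(1).\end{gathered}\tag{17}$$
Indeed, by (9), each conditional mean differs from the stated term by at most $C'\beta(\beta+|z_r|_\infty^2)$, using the operator norm for the second sum. Each conditional variance, in Frobenius norm, obeys the same bound. There are at most $T/\beta$ terms, so Lemma B.1 and Doob's inequality give (17).

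Summing (5) and using $\Gamma_{ii}=q_1$ gives (15). Next,
$$|a_{t+1}|^2-|a_t|^2=-2\gamma(z_t+\bar y)\cdot\zeta_t+\gamma^2|H_t\zeta_t|^2.$$
Apply (17) and (11). The label term satisfies $|\beta\sum\bar y\cdot z_r|\le C\delta\sqrt{T\tau_t}=C\sqrt{\delta\tau_t}$, which gives (16). Finally, (16) bounds $a_t$, (15) then bounds $H_t$, and $Q_t=(H_t-H_0)\Gamma^{-1}$. ∎

**Lemma C.2.** *Let $\mathcal K^\circ>1$, $T_1=\log^2\delta$ and $t_1=\lfloor T_1/\beta\rfloor$. With probability tending to one, $\tau_{\min(t_1,t_R)}\ge T_1^{-2}$.*

*Proof.* Suppose otherwise. By Lemma C.1, the state is bounded by $C$ and $t_R>t_1$. Let $\ell_t^2=|a_t-a_0|^2+|Q_t|_F^2$. Its increment is
$$-2\gamma\big(H^\top(a-a_0)+Q^\top a\big)\cdot\zeta+\gamma^2\zeta^\top(H^\top H+|a|^2I)\zeta.$$
By (17),
$$\ell_t^2\le C\Big(\max_{r\le t}\ell_r\Big)\beta\sum_{r<t}|z_r|+C\tau_t+o(1).$$
For $t\le t_1$ it follows that $\ell_t\le C\sqrt{T_1\tau_{t_1}}+o(1)\le CT_1^{-1/2}$. So $\Theta_t=H_t^\top H_t+|a_t|^2\Gamma$ stays within $CT_1^{-1/2}$ of $\Theta_0$.

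The residual obeys the exact recursion
$$z_{t+1}=z_t-\gamma\Theta_t\zeta_t+\gamma^2\big((z_t+\bar y)\cdot\zeta_t\big)\Gamma\zeta_t.$$
The last term has norm at most $C|P_t(z_t+\bar y)||\zeta_t|^2$. By (9), Cauchy–Schwarz and Lemma B.1, these norms sum to $o(1)$. For $E_t=z_t^\top\Theta_0^{-1}z_t$, (17) therefore gives
$$E_t=E_0+\beta\sum_{r<t}\Big[-2\gamma z_r^\top\Theta_0^{-1}\Theta_rz_r+\gamma^2\sum_i(\Theta_r\Theta_0^{-1}\Theta_r)_{ii}z_{r,i}^2\Big]+o(1).$$
Since $\frac\gamma2(\Theta_0)_{ii}=\mathcal K^\circ+o(1)$, the bracket is at least
$$2\gamma(\mathcal K^\circ-1-CT_1^{-1/2})|z_r|^2\ge cE_r.$$
We also have $E_0\ge c\delta^2$. Hence $E_{t_1}\ge c\delta^2e^{cT_1}$. For small $\delta$ this contradicts $|z_{t_1}|\le C$. ∎

### C.2 The negative eigenvalue

Regard $M_t$ and $N_t$ as operators on $\mathcal U$, and let $-\lambda_t$ be the smallest eigenvalue of $N_t$. The sequence $\lambda_t$ is nonincreasing.

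**Lemma C.3.** *With probability tending to one, the largest $D$ eigenvalues of $N_t$ and of $M_t$ exceed a constant $c_*>0$ that depends only on $\sigma,c_0$. Also $\lambda_t\ge-o(1)$, and*
$$c|H_t^\top a_t|^2-o(1)\le|a_t|^2-\lambda_t\le C|H_t^\top a_t|^2+o(1),\tag{18}$$
$$\lambda_0-\sum_{r<t}|a_r|^2\Delta\tau_r\le\lambda_t\le\lambda_0e^{-\tau_t}+o(1).\tag{19}$$
*The lower constant in (18) also depends on an upper bound for $|a_t|$ and $|H_t|$.*

*Proof.* On the range of $H_0$, Lemma A.3 bounds the quadratic form of $N_0$ below by $c-C\delta^2$, with $c$ independent of $s,\gamma$. We have $N_t\succeq N_0$ and $M_t\succeq N_t-o(1)$. The min-max principle gives the first claim.

Let $v\in\mathcal U$ be a unit vector with $H_t^\top v=0$, and let $\Pi$ project onto the range of $H_t$. By (15),
$$\lambda_t+o(1)\ge(v\cdot a_t)^2=|a_t|^2-|\Pi a_t|^2\ge|a_t|^2-C|H_t^\top a_t|^2.$$
This gives $\lambda_t\ge-o(1)$ and the upper bound in (18).

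Let $n$ be a unit bottom eigenvector of $N_t$, and put $a^\perp=a_t-(n\cdot a_t)n$. Then
$$|a_t|^2-\lambda_t=|a^\perp|^2+n^\top M_tn+o(1).$$
Since $H_t^\top a_t=(n\cdot a_t)H_t^\top n+H_t^\top a^\perp$, the lower bound in (18) follows.

The lower bound in (19) is Weyl's inequality. For the upper bound, let $n$ be a unit bottom eigenvector of $N_{t+1}$, and put $\lambda'=-n^\top N_tn\le\lambda_t$. By (15), $(n\cdot a_t)^2\ge\lambda'-o(1)$. Thus
$$\lambda_{t+1}=\lambda'-(n\cdot a_t)^2\Delta\tau_t\le(1-\Delta\tau_t)\lambda_t+o(1)\Delta\tau_t.$$
Iterating proves the claim. ∎

### C.3 Convergence below the edge

The next lemma concerns the network itself and has no time horizon. As in [23], we use the distance to the set of interpolating parameters as a Lyapunov function.

**Lemma C.4.** *Suppose that at a stopping time $t_*$:*

- *$|z|\le C\sqrt\delta$ and $\max_i\mathcal K^{(i)}\le1-c$;*
- *the spectrum of $H^\top H$ lies in $[c,C]$;*
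- *$|a|\le C$, and $a$ is within $\delta$ of $\mathcal U$.*

*Then on $\Omega$, with conditional probability at least $1-C\delta^{1/4}$, the parameters converge to a zero of $z$, and*
$$\sup_{t\ge t_*}|\theta_t-\theta_{t_*}|\le\delta^{1/4},\qquad\sup_{t\ge t_*}|J_t-J_{t_*}|\le C\delta^{1/16},\qquad\beta\sum_{t\ge t_*}|z_t|^2\le\sqrt\delta.$$

*Proof.* A star denotes the value at $t_*$. By (3), with $V_j$ the rows of $V$,
$$|J(\theta)-J_*|^2\le C|\theta-\theta_*|^2+C\sum_ja_{*,j}^2\min(1,m|V_j-V_{*,j}|^2).$$
By Lemma A.3(iv), on the ball of radius $\delta^{1/4}$ about $\theta_*$ we have $|J-J_*|\le\omega\equiv C\delta^{1/16}$. The spectrum of $J_*J_*^\top$ lies in $[c,C]$.

Let $\theta$ lie in the smaller ball of radius $c_1\delta^{1/4}$, where $c_1$ is a small constant. The iteration
$$\theta\mapsto\theta-J_*^\top(J_*J_*^\top)^{-1}z(\theta)$$
multiplies $|z|$ by at most $C\omega\le1/2$ per step while it stays in the larger ball. It therefore travels at most $C|z(\theta)|\le\delta^{1/4}/2$, stays in that ball, and converges to a zero of $z$.

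Let $\theta^\circ$ be a nearest zero to $\theta$, and put $\ell(\theta)=|\theta-\theta^\circ|$. Then $\theta^\circ$ lies in the larger ball, and
$$c|z|\le\ell\le C|z|,\qquad|J(\theta)(\theta-\theta^\circ)-z|\le2\omega\ell.$$
For one SGD step $\theta\to\theta'$, expand $\ell(\theta')^2\le|\theta'-\theta^\circ|^2$ and use (9):
$$\mathbb E\ell(\theta')^2\le\ell^2-2\gamma\beta\Big(1-\max_i\mathcal K_*^{(i)}-C\omega-C\beta\Big)|z|^2\le(1-c\beta)\ell^2.$$

Stop on leaving the smaller ball, and count $z_t$ as zero from then on. Then $\mathbb E|z_t|^2\le C\delta(1-c\beta)^{t-t_*}$. Splitting $\theta_t$ into its drift and martingale parts gives
$$\mathbb E\sup_t|\theta_t-\theta_*|\le C\beta\sum_t\mathbb E|z_t|+C\Big(\beta\sum_t\mathbb E|z_t|^2\Big)^{1/2}\le C\sqrt\delta.$$
So the exit probability is at most $C\delta^{1/4}$. Markov's inequality gives the bound on $\beta\sum|z_t|^2$. The drift is absolutely summable and the martingale is bounded in $L^2$, so the stopped process converges almost surely. If it never exits, then $z_t\to0$. ∎

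### C.4 Conclusion of the proof

We absorb $o(1)$ terms into the errors in $\delta$, and choose $\delta$ small in terms of $\varepsilon$.

**Part (a).** By Lemma A.3, $\mathcal K_0^{(i)}=\mathcal K^\circ+o(1)$, using (11) at $t=0$, and Lemma C.4 applies with $t_*=0$. Lemma A.2 completes the proof.

**Part (b).** Until the last paragraph, $a_t,H_t,z_t$ refer to the bilinear process. Here $\kappa>0$. The left side of (16) is nonnegative, so $\tau_t\le C$. By Lemma C.1, we can fix $R$ so that $t_R>T/\beta$ with probability tending to one.

Let $\nu=\gamma q_1/(2\kappa)=k^\circ/s^2$. From (16), (18) and Lemma A.3(iii),
$$\nu|a_t|^2=k^\circ-\tau_t+O(\sqrt\delta),\qquad\nu\lambda_0=k^\circ+O(\delta^2).\tag{20}$$
By (13) and Lemma A.2, the network has $k_t=k^\circ-\tau_t+O(\sqrt\delta)$. Since its residual is within $o(1)$ of $z_t$, this is (7) for $t\le T/\beta$.

Define
$$\phi_-(\tau)=k^\circ-\tau-k^\circ e^{-\tau},\qquad\phi_+(\tau)=(k^\circ-1)\tau-\tau^2/2.$$
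Inserting (20) into (19) gives
$$\phi_-(\tau_t)-C\sqrt\delta\le\nu(|a_t|^2-\lambda_t)\le\phi_+(\tau_t)+C\sqrt\delta.\tag{21}$$
Together with (18) and $H_t^\top a_t=z_t+\bar y$, this proves (8) for $t\le T/\beta$.

Since $\tau_t\le C$, some $t\in[t_1,T/\beta]$ has $|z_t|^2\le C/T=C\delta$. Let $t_*$ be the first such time. By (18) and (21), $\phi_-(\tau_{t_*})\le C\sqrt\delta$.

The function $\phi_-$ is strictly concave, with simple zeros at $0$ and $k^\circ-k^*$. Lemma C.2 gives $\tau_{t_*}\ge T_1^{-2}\gg\sqrt\delta$, which excludes the neighborhood of the first zero. Also, (18) and (21) give $\phi_+(\tau_{t_*})\ge-C\sqrt\delta$, and (20) gives $\tau_{t_*}\le k^\circ+C\sqrt\delta$. Therefore
$$k^\circ-k^*-C\sqrt\delta\le\tau_{t_*}\le\min(2k^\circ-2,\,k^\circ)+C\sqrt\delta.\tag{22}$$

By (13), the network has $\max_i\mathcal K^{(i)}_{t_*}\le\mathcal K^{\rm out}+\kappa k^*+C\sqrt\delta\le1-c$. Proposition B.2 and Lemma C.3 supply the other hypotheses of Lemma C.4. That lemma gives convergence to zero loss. It also shows that after $t_*$, every term in (7) and (8) changes by $O(\delta^{1/16})$. So these hold for all $t$, and (22) gives (6). Finally, $|J_t|\le C$ throughout, so $\eta\lambda_{\max}=\gamma\beta|J_t|^2\le C\beta$.

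**Part (c).** Here $\kappa<0$. Fix a large $A$, and use Lemma C.1 to choose $R$ so that $t_R$ does not occur while $\tau_t\le A+1$. By Lemma C.2, $\tau_t$ reaches $T_1^{-2}\gg\delta$ by time $t_1$. From then on, (16), (18) and $\lambda_t\le\lambda_0\le|a_0|^2$ give
$$C(|z_t|^2+\delta^2)\ge|a_t|^2-|a_0|^2\ge c\tau_t.$$
So $|z_t|^2\ge c\tau_t$, with $c$ independent of $A$, and $\tau_{t+1}\ge(1+c\beta)\tau_t$. Hence $\tau_t$ reaches $A$ by time $(T_1+C\log(AT_1^2))/\beta$, which is less than $T/\beta$ for small $\delta$.

At that time, Proposition B.2 and Lemma A.2 give $\mathcal K_t\ge cA$ and $\mathcal L_t\ge cA\rho$. Up to that time, $\eta\lambda_{\max}\le C'\beta\to0$. Take $A>1/(c\varepsilon)$. ∎

## D Proof of Theorem 3.1

We keep the notation of part (b). It suffices to locate $\tau_{t_*}$, because $k_\infty=k^\circ-\tau_{t_*}+O(\delta^{1/16})$. We choose $s$ first and then $\delta$, so errors that vanish with $\delta$ may depend on $s$. Constants $C_*$ depend only on $\sigma,c_0,k^\circ,\varepsilon$. By (20), $|a_t|^2\le2s^2$ and $\tau_t\le k^\circ+1$.

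**Small $s$.** Let $n$ be a unit bottom eigenvector of $N_t$. By (15),
$$(M_t+\lambda_t)n=(n\cdot a_t)a_t+o(1).$$
Since $M_t\succeq0$ and $\lambda_t\ge-o(1)$, we get $|M_tn|\le|a_t|^2+o(1)$. The nonzero eigenvalues of $M_t$ exceed $c_*$, so $n^\top M_tn\le|M_tn|^2/c_*\le C_*s^4$. Hence $(n\cdot a_t)^2\le\lambda_t+C_*s^4$.

Testing $N_{t+1}$ against $n$ gives
$$\lambda_{t+1}\ge(1-\Delta\tau_t)\lambda_t-C_*s^4\Delta\tau_t,$$
so $\lambda_t\ge\lambda_0e^{-\tau_t}-C_*s^4-o(1)$. Combining this with $\lambda_t\le|a_t|^2+o(1)$ and (20), we obtain
$$\phi_-(\tau_{t_*})\ge-C_*s^2-O(\sqrt\delta).$$
For small $s$ this forces $\tau_{t_*}\le k^\circ-k^*+\varepsilon/2$. The opposite bound is in (22).

**Large $s$.** If $k^\circ-\tau_{t_*}<\varepsilon/2$, the claim follows from (22). Otherwise, (18), (20) and monotonicity give $\lambda_t\ge\varepsilon s^2/(4k^\circ)$ for all $t\le t_*$. We show that $a_t$ then stays nearly parallel to the bottom eigenvector.

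Let $\psi_t$ be the largest eigenvalue of $N_t$, so that $\psi_0\le|M_0|\le C_*$. Fix $t<t_*$ and write $N=N_{t+1}$, $\lambda=\lambda_{t+1}$ and $a=a_t$. Let $n$ be the unit bottom eigenvector of $N$, and put $a^\perp=a-(n\cdot a)n$.

Take a unit vector $v=\alpha n+v^\perp\in\mathcal U$ with $v^\perp\perp n$ and $H_t^\top v=0$. By (15), $Nv=-(a\cdot v)a+o(1)$. Therefore $v^\top Nv\le o(1)$, and
$$c_*|v^\perp|^2\le(v^\perp)^\top Nv^\perp\le\lambda\alpha^2+o(1).$$
In particular, $|\alpha|$ stays bounded away from zero as $D\to\infty$. The components of $Nv$ along and orthogonal to $n$ give
$$\lambda\alpha=(a\cdot v)(n\cdot a)+o(1),\qquad Nv^\perp=-(a\cdot v)a^\perp+o(1).$$
The first identity gives $|a\cdot v|\ge\lambda|\alpha|/|a|-o(1)$. We also have $|Nv^\perp|^2\le\psi_{t+1}\lambda\alpha^2+o(1)$ and $\psi_{t+1}=\psi_t+o(1)$. The second identity then yields
$$|a^\perp|^2\le\frac{\psi_t|a|^2}\lambda+o(1)\le\frac{8k^\circ}\varepsilon\psi_t+o(1).$$

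A top eigenvector of $N$ is orthogonal to $n$, so $\psi_{t+1}\le\psi_t+|a^\perp|^2\Delta\tau_t$. Gronwall's inequality gives $\psi_t\le C_*$, and hence $|a^\perp|^2\le C_*$. It follows that
$$\lambda_{t+1}\le\lambda_t-(n\cdot a)^2\Delta\tau_t\le\lambda_t-(|a_t|^2-C_*)\Delta\tau_t.$$
Sum this up to $t_*$, where $|a_{t_*}|^2-\lambda_{t_*}=O(\delta)$, and use (20). We obtain
$$\phi_+(\tau_{t_*})\le C_*s^{-2}+O(\sqrt\delta).$$
The zeros of $\phi_+$ are $0$ and $2k^\circ-2$, and (22) keeps $\tau_{t_*}$ away from $0$. For large $s$ this forces $\tau_{t_*}\ge2k^\circ-2-\varepsilon/2$. The opposite bound is again in (22). ∎
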